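# On the Robustness of Bootstrap-Based Policies to Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap-based policies for linear quadratic systems explore by varying the feedback gain, and never perturb the input. We ask what such a policy learns when its model has too few states. If hidden states are coupled to the observed ones with strength $\epsilon$, the estimate of the input matrix acquires a bias of order $\epsilon$. We show that this bias cancels the first-order effect of the hidden states. The regret against the best static feedback is $\widetilde O(\sqrt n)+O(\epsilon^4n)$, and the exponent four is exact. In contrast, a standard input perturbation policy can lose order $\epsilon^2n$, and so can an oracle that knows the nominal dynamics. With one observed state, the result applies to the policy of Faradonbeh, Tewari and Michailidis. With several, it applies after enlarging the regression, and we show that the usual model class is insufficient. Finally, a correction computed from the bootstrap residuals removes the linear term.

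## I. Introduction

Linear quadratic (LQ) systems are the standard test case for reinforcement learning in continuous spaces. When the model is correctly specified, regret of order $\sqrt n$ up to logarithmic factors is attained by optimism [2], input perturbation [3], [4] and posterior sampling [5]. This order cannot be improved [4].

Actual plants have more states than their models, because delays, actuator dynamics and correlated disturbances are left out. The usual analysis treats the omission as a parameter error of size $\epsilon$. Certainty equivalence is quadratically sensitive to such errors [3], which leads to a regret term of order $\epsilon^2n$. The analysis of a misspecified parameter basis by Lee, Rantzer and Matni [6] also gives a linear term that is at best quadratic in the misspecification. It is further known that alternating identification and design with a low-order model need not reach the best controller of that order [7].

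Faradonbeh, Tewari and Michailidis [1] introduced a policy that explores through the residual bootstrap. They name a wrong model dimension among their motivations, but their theory concerns correctly specified systems. In their policy the input is always a linear function of the observed state. Everything it knows about the input matrix therefore comes from comparing episodes with different gains. When there are hidden states, a change of gain also changes their correlation with the observed states, so this comparison is confounded. *Does the confounding harm the policy?*

We show that it helps. The policy learns the tangent of the map from the gain to the best-fitting closed-loop matrix. This tangent determines the gradient of the true cost, except for one term of order $\epsilon^2$. The consequences are as follows.

1. The regret is $\widetilde O(\sqrt n)+O(\epsilon^4n)$, and we compute the leading coefficient of the excess cost. Square root regret thus survives up to $\epsilon=n^{-1/8}$, whereas a quadratic term permits only $n^{-1/4}$.
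2. On a second-order plant, the bootstrap policy with a first-order model has square root regret at all times. On the same plant, input perturbation with episodic refitting has linear regret.
3. Regressing the squared residuals on the gain supplies the missing term, and gives regret $\widetilde O(\sqrt n)$.

In general dimensions we require $\epsilon$ to be below an inverse power of $\log n$. With one input and one output, the first result holds without this restriction.

The closest earlier idea is due to Besbes and Zeevi [8]. In dynamic pricing with prescribed price experiments, they show that a wrong linear demand model can converge to the tangent of the demand curve and yield the optimal price. Matching the derivatives of a model to those of the plant goes back to Roberts [9]. Optimality under a wrong noise model is classical in minimum variance control [10]. In our problem the tangent does not determine the gradient exactly, and the policy must generate its own experiments.

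Our benchmark is the best static feedback, which is the class of controllers that the policy implements. Controllers with memory can do better and can be learned with larger models [11]. Model-free methods [12] are another alternative. We make no comparison with these.

Section II formulates the problem and Section III describes the policies. Section IV contains the results and examples. The proofs are in the appendices.

*Notation.* A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. A matrix is stable if its spectral radius is below one. Positive constants $c,C$ may change from line to line. All constants, including those in $O(\cdot)$ and $\asymp$, may depend on the system and cost matrices, the noise law, the rate $\beta$ and the warm-up gains. They do not depend on $\epsilon$, $\delta$, $N$ or time. The symbol $\widetilde O$ hides logarithmic factors.

## II. Setting and Problem Formulation

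The observed state $x(t)\in\mathbb R^p$, the input $u(t)\in\mathbb R^r$, and a hidden state $z(t)$ of any finite dimension evolve by

$$x(t+1)=A_0x(t)+B_0u(t)+\epsilon Hz(t)+\xi(t+1),\tag{1}$$

$$z(t+1)=E_zz(t)+E_xx(t)+E_uu(t)+\eta(t+1).\tag{2}$$

Write $y=(x',z')'$ and $w=(\xi',\eta')'$, and let $y(0)=0$. The learner knows neither these matrices nor $\epsilon\ge0$. It knows the positive definite weights of the cost

$$c_t=x(t)'Q_xx(t)+u(t)'Q_uu(t).$$

**Assumption 1.** The pair $(A_0,B_0)$ is stabilizable, $A_0\ne0$, and $E_z$ is stable. The vectors $w(t)$ are i.i.d. and centered, with $\mathbb E|w(t)|^\alpha<\infty$ for some $\alpha>4$. The covariance $\Sigma_0$ of $\xi(t)$ is positive definite.

Let $P_0$ and $G_0$ be the Riccati solution and the optimal gain of the nominal model $(A_0,B_0)$, and let $D_0=A_0+B_0G_0$. The formula for the optimal gain can be written as

$$Q_uG_0=-B_0'P_0D_0.\tag{3}$$

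Hence $D_0\neq0$, since $D_0=0$ would give $G_0=0$ and then $A_0=0$.

Under $u=Gx$, the plant is $y(t+1)=M(G)y(t)+w(t+1)$ for a matrix $M(G)$. Call $G$ stabilizing if $M(G)$ is stable. In that case, let $\Pi$ be the stationary covariance of $y$, let $\Gamma=\Pi_{xx}\succeq\Sigma_0$, and let

$$J(G)=\operatorname{tr}\big((Q_x+G'Q_uG)\Gamma\big)$$

be the average cost.

**Definition 1.** The matrices $D(G)$ and $\Sigma(G)$ are the coefficient and the residual covariance of the stationary linear regression of $x(t+1)$ on $x(t)$.

Since $\xi(t+1)$ is independent of $y(t)$,

$$D(G)=A_0+B_0G+\epsilon D_1(\epsilon,G),\qquad \Sigma(G)=\Sigma_0+\epsilon^2\Sigma_2(\epsilon,G),\tag{4}$$

where $D_1=H\Pi_{zx}\Gamma^{-1}$ and $\Sigma_2=H(\Pi_{zz}-\Pi_{zx}\Gamma^{-1}\Pi_{xz})H'$. At $\epsilon=0$ the matrix $M(G)$ is block triangular. So $D_1$ and $\Sigma_2$ are analytic near $(0,G)$ whenever $A_0+B_0G$ is stable.

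Moreover, $\Gamma=D(G)\Gamma D(G)'+\Sigma(G)$. This gives the exact identity

$$J(G)=\mathcal J\big(G,D(G),\Sigma(G)\big),\qquad \mathcal J(G,D,\Sigma)=\sum_{i\ge0}\operatorname{tr}\big((Q_x+G'Q_uG)D^i\Sigma D'^{\,i}\big).\tag{5}$$

For small $\epsilon$, the function $J$ has a unique minimizer $G^\star$ among all stabilizing gains (Lemma 1). Let $\pi^\star$ be the policy $u=G^\star x$. The regret of a policy $\pi$ is

$$\mathcal R_n(\pi)=\sum_{t<n}\big[c_t(\pi)-c_t(\pi^\star)\big].$$

**Problem 1.** Determine which parameter a bootstrap-based policy learns on the plant (1)–(2), and how its regret depends on $n$ and $\epsilon$.

## III. Algorithms

### A. Residual Bootstrap

Let $k=rp$, and identify $G$ with $g=\operatorname{vec}G\in\mathbb R^k$. Put $f(G)=(1,g')'$ and $F(G)=f(G)\otimes I_p$. A parameter $\theta\in\mathbb R^{p\times p(k+1)}$ describes the closed-loop matrix as the affine function

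$$\theta(G)=\theta F(G).$$

The nominal parameter is given by $\theta_0(G)=A_0+B_0G$.

When $p=1$, we have $\theta=[A,B]$ and $\theta(G)=A+BG$, which is the usual model. When $p>1$, the class contains all affine functions of $G$, and is larger than the usual one. Below, $G(t)$ is the gain in force at time $t$.

> **Algorithm 1: BOOTSTRAP** (data up to time $n$)
>
> 1. Let $\widetilde\theta$ minimize $\sum_{t<n}|x(t+1)-\theta(G(t))x(t)|^2$. Denote the residuals by $\zeta(1),\dots,\zeta(n)$.
> 2. Draw $\widehat\xi(1),\dots,\widehat\xi(n)$ independently from the centered empirical distribution of the residuals.
> 3. Set $\widehat x(0)=0$ and $\widehat x(t+1)=\widetilde\theta(G(t))\widehat x(t)+\widehat\xi(t+1)$.
> 4. Return the minimizer $\widehat\theta$ of $\sum_{t<n}|\widehat x(t+1)-\theta(G(t))\widehat x(t)|^2$.

### B. Policy Design

A covariance model is an affine function $\omega(G)$ with symmetric $p\times p$ values. The nominal one is $\omega_0\equiv\Sigma_0$. The planned gain is

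$$\Psi(\theta,\omega)=\arg\min\Big\{\mathcal J\big(G,\theta(G),\omega(G)\big):\ \theta(G)\text{ stable},\ \omega(G)\succeq\tfrac12\omega(0)\Big\}.$$

For $p=1$ and a constant $\omega>0$, this is the Riccati gain of $[A,B]$, whatever the value of $\omega$.

Fix $\beta>1$ and a large integer $m_0$. Let $t_m=\lceil\beta^m\rceil$ for $m\ge m_0$, and let $N=t_{m_0}$. As in [1], we take the initial stabilization problem as solved; see [13] for that problem. Specifically, we fix $k+1$ affinely independent *warm-up gains* that stabilize $(A_0,B_0)$. Small perturbations of one stabilizing gain suffice.

Split $[0,N)$ into $k+1$ nearly equal episodes, indexed by $j_0=m_0-k-1,\dots,m_0-1$. Every episode $j\geq j_0$ is then an interval $[t_j,t_{j+1})$ of length $n_j\asymp\beta^j$. Its gain is denoted by $G_j$.

> **Algorithm 2: POLICY DESIGN**
>
> Apply the warm-up gains in turn, one per episode. Then, for $m=m_0,m_0+1,\dots$:
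>
> 1. Run Algorithm 1 on all data up to time $t_m$, to obtain $\widetilde\theta_m$, $\widehat\theta_m$ and the residuals.
> 2. Let $\omega_m$ minimize $\sum_{t<t_m}|\zeta(t+1)\zeta(t+1)'-\omega(G(t))|^2$. The *bootstrap policy* $\pi_{\rm B}$ minimizes over constant $\omega$. The *corrected policy* $\pi_{\rm C}$ minimizes over affine $\omega$.
> 3. Apply $G_m=\Psi(\widehat\theta_m,\omega_m)$ during episode $m$.

If a minimizer is missing or not unique, any convention may be used. For $p=1$ and any number of inputs, $\pi_{\rm B}$ is the policy of [1], started after the warm-up.

## IV. Theoretical Results and Examples

Let $\mathcal T_GD$ be the affine function that agrees with $D(\cdot)$ to first order at $G$, and define $\mathcal T_G\Sigma$ likewise. For small $\epsilon$, Lemma 1 provides a unique gain $G^\circ$ near $G_0$ that is optimal for its own tangent model:

$$G^\circ=\Psi(\theta^\circ,\omega^\circ),\qquad\theta^\circ=\mathcal T_{G^\circ}D,\qquad\omega^\circ\equiv\Sigma(G^\circ).\tag{6}$$

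Let $\Delta_\epsilon=J(G^\circ)-J(G^\star)$. Let $\Lambda\succ0$ be the Hessian of the nominal cost at $G_0$, and let $h$ be the gradient of $G\mapsto\operatorname{tr}(P_0\Sigma_2(0,G))$ at $G_0$.

In the theorems, $C$ and $K$ are sufficiently large constants and $\epsilon_0$ is a sufficiently small one. We take $0<\delta<1/2$ and $N\ge\delta^{-K}$, and write

$$\ell_n=\delta^{-1}\log n,\qquad\mathcal U_n=C\big(N+\sqrt n\,\ell_n^K\big).$$

**Theorem 1.** *We have*

$$\Delta_\epsilon=\kappa\epsilon^4+O(\epsilon^5),\qquad\kappa=\tfrac12h'\Lambda^{-1}h.\tag{7}$$

*Suppose $\epsilon^2N\le1$. With probability at least $1-\delta$, for all $n\ge N$ such that $\epsilon\ell_n^K\le1$,*

$$\tfrac12\Delta_\epsilon n-\mathcal U_n\ \le\ \mathcal R_n(\pi_{\rm B})\ \le\ \tfrac32\Delta_\epsilon n+\mathcal U_n,$$

*and the most recent estimate satisfies $|\widetilde\theta_m-\theta^\circ|^2\le Cn^{-1/2}\ell_n^K$.*

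The fourth power has a short explanation. By (5), the gain affects the cost directly, through $D(G)$, and through $\Sigma(G)$. The tangent model reproduces the first two effects, and they cancel at $G^\circ$. Only the third remains, and by (4) it has order $\epsilon^2$. The excess cost is of the order of its square. The rest of the proof shows that the bootstrap spreads the gains enough to identify the tangent, while keeping them close enough for curvature to be negligible.

The condition $\epsilon\ell_n^K\le1$ allows horizons up to $\exp(\delta\epsilon^{-1/K})$. For small $\epsilon$, this is far beyond the time, roughly $\epsilon^{-8}$, at which the linear term takes over. With a scalar gain, no such condition is needed.

**Theorem 2.** *Let $p=r=1$ and $\epsilon\le\epsilon_0$. With probability at least $1-\delta$,*

$$\mathcal R_n(\pi_{\rm B})\le C\epsilon^4n+(1+\epsilon^2N)\,\mathcal U_n\quad\text{for all }n\ge N,$$

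*and moreover $\widetilde\theta_m\to\theta^\circ$, $G_m\to G^\circ$, and $\mathcal R_n(\pi_{\rm B})/n\to\Delta_\epsilon$.*

The corrected policy also estimates the third effect.

**Theorem 3.** *Suppose $\epsilon^2N\le1$. With probability at least $1-\delta$, we have $|\mathcal R_n(\pi_{\rm C})|\le\mathcal U_n$ for all $n\ge N$ such that $\epsilon\ell_n^K\le1$.*

### A. Analytical Illustration

For comparison, let $\pi_{\rm P}$ be an input perturbation policy of the type used in [4], [6]. It has the same warm-up, and $G_{m_0}$ is the last warm-up gain. In episode $m\ge m_0$ it applies

$$u(t)=G_mx(t)+t_m^{-1/4}\nu(t),$$

where the $\nu(t)$ are independent standard normal variables. It then fits $[A,B]$ by least squares on that episode, and takes $G_{m+1}$ to be the Riccati gain of the fit.

**Theorem 4.** *Fix scalars $a,b\ne0$, let $\Sigma_0$ be the identity, and let $\epsilon\le\epsilon_0$.*

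*(i) For the plant $x(t+1)=ax(t)+bu(t)+\epsilon u(t-1)+\xi(t+1)$,*

$$\kappa=\frac{P_0^2G_0^2(1-D_0^2)}{Q_u+b^2P_0}>0.$$

*(ii) For the plant $x(t+1)=ax(t)+bu(t)+\epsilon x(t-1)+\xi(t+1)$, we have*

$$\theta^\circ=\frac{[a,b]}{1-\epsilon},\qquad G^\circ=G^\star,\qquad J(G_0)-J(G^\star)\ge c\epsilon^2.$$

*Each of the following bounds holds for all $n\ge N$, with probability at least $1-\delta$:*

$$\mathcal R_n(\pi_{\rm B})\le\mathcal U_n,\qquad\mathcal R_n(\pi_{\rm P})\ge c\epsilon^2n-\mathcal U_n.$$

*(iii) Let $Q_x=I_2$ and $Q_u=1$, and consider the plant*

$$x_1(t+1)=ax_1(t)+bu(t)+\epsilon x_2(t-1)+\xi_1(t+1),\qquad x_2(t+1)=\xi_2(t+1).$$

*If a stabilizing $G$ is the Riccati gain of any model $[A,B]$ with $A+BG=D(G)$, then $J(G)-J(G^\star)\ge c\epsilon^2$.*

Part (i) shows that the exponent in Theorems 1 and 2 is exact. In part (ii), input perturbation learns the true $b$ and has linear regret, while the bootstrap learns the wrong $b$ and has square root regret. This lower bound concerns refitting on the latest episode. We make no claim about perturbed inputs with pooled data, since pooled data also contain variation of the gain.

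Part (iii) explains the larger regression for $p>1$. On that plant, no Riccati design from a usual model that fits its own closed-loop data can improve on $\epsilon^2$, however the model was found.

## V. Concluding Remarks

A policy that learns by comparing gains measures the total effect of a change of gain, including the part that passes through hidden states. For the residual bootstrap, this reduces the excess cost of an omitted subsystem from second to fourth order. The residuals contain what is needed to remove the remainder.

We do not know whether the condition $\epsilon\ell_n^K\le1$ can be dropped from Theorem 1 when $rp>1$, or from Theorem 3. The proof of Theorem 2 uses the fact that a least squares slope in one variable is an average of secant slopes. Nonlinear hidden dynamics are another natural extension, since the factor $\epsilon^2$ in (4) only requires $\xi(t+1)$ to be independent of the past.

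## Appendix A. Auxiliary Results

For a ball $\mathcal B$, we write $s\mathcal B$ for the concentric ball with $s$ times the radius. Part (c) below is a version of the known sensitivity of the optimal gain to parameter changes that preserve the closed loop [14], [4].

**Lemma 1.** *There are closed balls $\mathcal G$ around $G_0$ and $\mathcal N$ around $(\theta_0,\omega_0)$, and constants $\epsilon_0>0$ and $\rho<1$, such that the following hold for $\epsilon\le\epsilon_0$. The ball $\mathcal N$ may be taken arbitrarily small.*

*(a) On $\mathcal N$, the map $\Psi$ is uniquely defined and smooth, with values in the interior of $\mathcal G$.*

*(b) The cost $J$ has a unique minimizer $G^\star$, which is interior to $\mathcal G$. On $\mathcal G$ we have $cI\preceq\nabla^2J\preceq CI$. Every stabilizing $G$ satisfies $J(G)-J(G^\star)\ge c\min(1,|G-G^\star|^2)$.*

*(c) Let $|v|=1$, $\bar g\in2\mathcal G$, and $\vartheta(G)=v'(g-\bar g)D_0$. Then $|v'\partial_\theta\Psi[\vartheta]|\ge c$ on $\mathcal N$.*

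*(d) Equation (6) has a unique solution in $\mathcal G$, and (7) holds. Also, $G^\star=\Psi(\mathcal T_{G^\star}D,\mathcal T_{G^\star}\Sigma)$. Both pairs $(\theta^\circ,\omega^\circ)$ and $(\mathcal T_{G^\star}D,\mathcal T_{G^\star}\Sigma)$ lie in $\frac14\mathcal N$.*

*(e) Suppose the gains run through the warm-up gains and then stay in $\mathcal G$. Any product of $s$ consecutive matrices $M(G(t))$ has norm at most $C\rho^s$. The same holds for the matrices $\theta(G(t))$ if $(\theta,\omega)\in\mathcal N$.*

*Proof.* (a), (b). Completing the square in the Riccati equation gives the nominal cost

$$J_0(G)=\operatorname{tr}(P_0\Sigma_0)+\operatorname{tr}\big((G-G_0)'(Q_u+B_0'P_0B_0)(G-G_0)\Gamma\big),$$

where $\Gamma$ is evaluated at $\epsilon=0$. So $G_0$ is its unique minimizer and $\Lambda\succ0$. On a small ball $\mathcal G$, the Hessians of $J$ and of all nearby model costs lie between $cI$ and $CI$.

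Let $(\theta_i,\omega_i)\to(\theta_0,\omega_0)$, and take feasible gains whose model costs are at most $J_0(G_0)+o(1)$. Their stationary model covariances satisfy $X_i\succeq\omega_i(0)/2\succeq cI$. The bound on the cost therefore bounds both $X_i$ and the gains. Any limit point $(G,X)$ satisfies

$$X=(A_0+B_0G)X(A_0+B_0G)'+\Sigma_0.$$

Thus $A_0+B_0G$ is stable and $J_0(G)\le J_0(G_0)$, so $G=G_0$.

The same argument applies to $J$ as $\epsilon\to0$. Indeed, bounds on $\Gamma$ and $G$ give a bound on $\Pi_{zz}$, because $E_z$ is stable. Hence all near-minimizers lie in the interior of $\mathcal G$. Strong convexity and the implicit function theorem give (a) and (b).

(c) First take $(\theta,\omega)=(\theta_0,\omega_0)$ and $\bar g=g_0$. The gradient at $G_0$ of the model cost for $\theta_0+s\vartheta$ is $sc_0v$, where

$$c_0=\sum_{i\ge1}2i\operatorname{tr}\big((Q_x+G_0'Q_uG_0)D_0^i\Sigma_0D_0'^{\,i}\big).$$

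We have $c_0>0$ since $D_0\ne0$. Therefore $v'\partial_\theta\Psi[\vartheta]=-c_0v'\Lambda^{-1}v\le-c$. Shrinking $\mathcal G$ and then $\mathcal N$ gives the claim by continuity.

(d) By (4), the pairs $(\mathcal T_GD,\Sigma(G))$ and $(\mathcal T_GD,\mathcal T_G\Sigma)$ are within $C\epsilon$ of $(\theta_0,\omega_0)$, and are $C\epsilon$-Lipschitz in $G\in\mathcal G$. So $G\mapsto\Psi(\mathcal T_GD,\Sigma(G))$ is a contraction of $\mathcal G$. Its fixed point satisfies $G^\circ=G_0+O(\epsilon)$.

The gradient of $G\mapsto\mathcal J(G,\theta^\circ(G),\Sigma(G^\circ))$ vanishes at $G^\circ$. The chain rule in (5) therefore leaves

$$\partial_iJ(G^\circ)=\operatorname{tr}\big(P^\circ\,\partial_i\Sigma(G^\circ)\big).$$

Here $P^\circ=\sum_{l\ge0}D'^{\,l}(Q_x+G'Q_uG)D^l$, evaluated at $G=G^\circ$ and $D=D(G^\circ)$. Since $P^\circ=P_0+O(\epsilon)$, we get $\nabla J(G^\circ)=\epsilon^2h+O(\epsilon^3)$.

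By (b), $|G^\circ-G^\star|\le C\epsilon^2$. Between these two gains, $\nabla^2J=\Lambda+O(\epsilon)$. Hence $g^\circ-g^\star=\epsilon^2\Lambda^{-1}h+O(\epsilon^3)$, which yields (7).

The model cost for $(\mathcal T_{G^\star}D,\mathcal T_{G^\star}\Sigma)$ has the same gradient as $J$ at $G^\star$, namely zero. So $G^\star$ is its minimizer.

(e) Consider the nominal matrices at $G_0$ and at the $k+1$ warm-up gains. Each is a strict contraction in some norm, and remains one under small perturbations. Along the sequence, the norm changes at most $k+1$ times. ∎

**Lemma 2.** *Let $y(t+1)=My(t)+M_1w(t+1)$, where $|M^s|\le C\rho^s$ and $|M_1|\le C$. Let the $w(t)$ be i.i.d. and centered, with fourth moment at most $C$. Put $s_t=(y(t)',w(t+1)')'$, and let $\bar\Pi$ be its stationary covariance. For fixed $y(0)$,*

$$\mathbb E\max_{i\le n}\Big|\sum_{t<i}(s_ts_t'-\bar\Pi)\Big|^2\le Cn\big(1+|y(0)|^4\big).$$

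*Proof.* We have $\mathbb E|y(t)|^4\le C(1+|y(0)|^4)$. The blocks of the sum that involve $w$ are martingales, and Doob's inequality bounds them. The remaining block $Y_i=\sum_{t<i}(y(t)y(t)'-\Pi)$ satisfies

$$Y_i-MY_iM'=y(0)y(0)'-y(i)y(i)'+(\text{a bounded linear image of those martingales}).$$

The map $Y\mapsto Y-MYM'$ has a bounded inverse. Finally, $\mathbb E\max_i|y(i)|^4\le\sum_i\mathbb E|y(i)|^4$. ∎

For $m\ge m_0$, the spread of the past gains is described by

$$\bar g_m=\frac1{t_m}\sum_{j<m}n_jg_j,\qquad S_m=\sum_{j<m}n_j(g_j-\bar g_m)(g_j-\bar g_m)',\qquad W_m=\sum_{j<m}n_jf(G_j)f(G_j)'.$$

Let $\lambda_m$ be the smallest eigenvalue of $S_m$, with unit eigenvector $v_m$. We have

$$S_{m+1}=S_m+\frac{n_mt_m}{t_{m+1}}(g_m-\bar g_m)(g_m-\bar g_m)'.\tag{8}$$

So $\lambda_m$ is nondecreasing, and $\lambda_m\ge cN$ by the warm-up. For a scalar $s$ and a vector $v$,

$$(s,v')W_m(s,v')'=t_m(s+v'\bar g_m)^2+v'S_mv.$$

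When the gains are bounded, it follows that

$$\lambda_m\le Ct_m,\qquad W_m\succeq c\lambda_mI.\tag{9}$$

Call an episode $m\ge m_0$ *regular* if the following hold. All three conditions are determined before its bootstrap draw.

- **(R1)** $G_j\in\mathcal G$ for $m_0\le j<m$.
- **(R2)** $(\widetilde\theta_m,\omega_m)\in\frac12\mathcal N$.
- **(R3)** $t_m^{-1}\sum_{t\le t_m}|w(t)|^4\le2\mathbb E|w(1)|^4$, and the empirical covariance of $\xi(1),\dots,\xi(t_m)$ is at least $\Sigma_0/2$.

**Lemma 3.** *There are constants $c_1>0$ and $C_1\ge2$ with the following property. Let $N$ be large, let $m$ be regular, and condition on the past.*

*(a) For $1\le s\le\lambda_m^{1/2}/2$, we have $|\widehat\theta_m-\widetilde\theta_m|\le Cs\lambda_m^{-1/2}$ with probability at least $1-C/s^2$.*

*(b) If $t_m\ge C_1N$, then with probability at least $c_1$,*

$$|v_m'(g_m-\bar g_m)|\ge c_1\lambda_m^{-1/2}.\tag{10}$$

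*Proof.* We drop the index $m$, and write $f_t=f(G(t))$ and $F_t=F(G(t))$.

*The resampling distribution.* By Lemma 1(e), $|y(t)|^4\le C\sum_{i\le t}\rho^{t-i}|w(i)|^4$. Together with (R3), this bounds the empirical fourth moments of $y$ and of the centered residuals. Further,

$$\zeta(t+1)-\xi(t+1)=(\theta_0-\widetilde\theta)F_tx(t)+\epsilon Hz(t).$$

The empirical mean square of this difference is as small as we wish if $\mathcal N$ and $\epsilon_0$ are small. By the triangle inequality for standard deviations, the covariance $\widehat\Sigma$ of $\widehat\xi$ is at least $\Sigma_0/4$.

It follows that $\mathbb E|\widehat x(t)|^4\le C$, and that $\mathbb E\widehat x(t)\widehat x(t)'\succeq cI$ for $t\ge1$.

*Linearization.* Put

$$U=\sum_tF_t\widehat x(t)\widehat x(t)'F_t',\qquad\bar U=\mathbb EU,\qquad Z=\sum_t\widehat\xi(t+1)\widehat x(t)'F_t'.$$

Then $\widehat\theta-\widetilde\theta=ZU^{-1}$ whenever $U$ is invertible, and $c\,W\otimes I\preceq\bar U\preceq C\,W\otimes I$. Orthogonality of martingale increments gives $\mathbb E|Z\bar U^{-1/2}|^2\le C$.

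Let $Y=\bar U^{-1/2}U\bar U^{-1/2}-I$ and $l_t=f_t'W^{-1}f_t$. For $t\ge i$, the conditional mean of $\widehat x(t)\widehat x(t)'$ at time $i$ equals $\Phi\widehat x(i)\widehat x(i)'\Phi'$ plus a constant, where $|\Phi|\le C\rho^{t-i}$. So the covariances between entries of $\widehat x(t)\widehat x(t)'$ and of $\widehat x(i)\widehat x(i)'$ are $O(\rho^{t-i})$. We also have $\sum_tl_t=k+1$, and $l_t\le C/\lambda$ by (9). Therefore

$$\mathbb E|Y|^2\le C\sum_{i,t}l_il_t\rho^{|t-i|}\le C\sum_tl_t^2\le C/\lambda.$$

With probability at least $1-C/s^2$, both $|Z\bar U^{-1/2}|\le s$ and $|Y|\le s\lambda^{-1/2}\le1/2$ hold. On this event,

$$|\widehat\theta-\widetilde\theta|\le Cs\lambda^{-1/2},\qquad|\widehat\theta-\widetilde\theta-Z\bar U^{-1}|\le Cs^2/\lambda.\tag{11}$$

This proves (a).

*Spread of the draw.* Define the matrix $T$ by $\operatorname{tr}(T'\vartheta)=v'\partial_\theta\Psi(\widetilde\theta,\omega)[\vartheta]$ for all $\vartheta$. Consider the martingale sum

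$$\chi=\operatorname{tr}(T'Z\bar U^{-1})=\sum_t\widehat\xi(t+1)'T\bar U^{-1}F_t\widehat x(t).$$

Its variance is $\sigma^2=\operatorname{tr}(\widehat\Sigma T\bar U^{-1}T')$.

For large $C_1$, the condition $t_m\ge C_1N$ and (R1) give $\bar g\in2\mathcal G$. The direction $\vartheta$ of Lemma 1(c) satisfies $\operatorname{tr}(\vartheta\bar U\vartheta')\le Cv'Sv=C\lambda$. By the Cauchy–Schwarz inequality,

$$c\le\big(\operatorname{tr}(T'\vartheta)\big)^2\le\operatorname{tr}(T\bar U^{-1}T')\operatorname{tr}(\vartheta\bar U\vartheta')\le C\sigma^2\lambda.$$

For martingale differences $X_t$, the inequalities of Burkholder [15] and Minkowski give $\|\sum X_t\|_{L^4}^2\le C\sum\|X_t\|_{L^4}^2$. Hence

$$\|\chi\|_{L^4}^2\le C\sum_t|T\bar U^{-1}F_t|^2\le C\sigma^2.$$

Hölder's inequality now gives $\mathbb E|\chi|\ge c\sigma$. Since $\mathbb E\chi=0$, its positive and negative parts both have mean at least $c\sigma$. By the Paley–Zygmund inequality, each of the events $\{\chi\ge c\lambda^{-1/2}\}$ and $\{\chi\le-c\lambda^{-1/2}\}$ has probability at least some $c_2>0$.

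Fix a constant $s$ so large that (11) fails with probability at most $c_2/2$. On (11), Taylor's formula gives

$$v'(g_m-\bar g)=v'\big(\Psi(\widetilde\theta,\omega)-\bar g\big)+\chi+O(s^2/\lambda).$$

The first term is known before the draw. Choose the one of the two events on which $\chi$ has the sign of this term. The remainder is negligible because $\lambda\ge cN$, and (10) follows. ∎

## Appendix B. Proofs of Theorems 1 and 3

Equation (7) was proved in Lemma 1. We treat the two policies together. For $\pi_{\rm C}$, read $(G^\circ,\theta^\circ,\omega^\circ)$ as $(G^\star,\mathcal T_{G^\star}D,\mathcal T_{G^\star}\Sigma)$, and read $\Delta_\epsilon$ as zero. In both cases $G^\circ=\Psi(\theta^\circ,\omega^\circ)$. Put $e_j=g_j-g^\circ$ and $L_m=m/\delta$.

**Step 1: the good event.** Call an episode *successful* if (10) holds. For a constant $K_1\ge6$, let $\tau_m=\lfloor K_1\log_\beta L_m\rfloor$. The *window* of $m$ consists of the episodes $m-\tau_m,\dots,m-1$. Consider the following events.

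- **(E1)** Condition (R3) holds for all $m\ge m_0$.
- **(E2)** For each $j\geq j_0$ such that $G_i\in\mathcal G$ for $m_0\le i\le j$, all partial sums of Lemma 2 within episode $j$ have norm at most $L_j\sqrt{n_j}$. The same bound holds for the trajectory of $\pi^\star$ in every episode.
- **(E3)** Each regular $m$ with $\lambda_m\ge4L_m^2$ satisfies $|\widehat\theta_m-\widetilde\theta_m|\le CL_m\lambda_m^{-1/2}$.
- **(E4)** Each window that consists of regular episodes and starts no earlier than time $C_1N$ contains at least $4k$ successful episodes.

For (E1), we use the von Bahr–Esseen inequality [16]. It states that $\mathbb E|\sum X_t|^s\le2\sum\mathbb E|X_t|^s$ for independent centered variables and $1\le s\le2$. Apply it with $s=\min(\alpha/4,2)$ to the centered versions of $|w|^4$ and of the entries of $\xi$ and $\xi\xi'$. Summing over $m$ shows that (E1) fails with probability at most $CN^{-c}$.

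For (E2), Lemma 1(e) bounds the fourth moment of $y(t_j)$ on the event in question. So Lemma 2 gives failure probability at most $CL_j^{-2}$ for episode $j$. Lemma 3(a) gives the same bound for (E3).

For (E4), declare an episode successful also when the hypotheses of Lemma 3(b) fail. Every episode is then successful with conditional probability at least $c_1$. Split a window into $4k$ parts. The probability that some part has no success is at most $4k(1-c_1)^{\lfloor\tau_m/(4k)\rfloor}$. Fix $K_1$ so large that this is at most $CL_m^{-2}$.

Now take $K$ large. Since $N\ge\delta^{-K}$, the total failure probability is at most $CN^{-c}+C\delta^2/j_0\le\delta$. Also, for all $m\ge j_0$, we have $L_m^{4K_1}\le\beta^m$, and $L_m$ exceeds any prescribed constant. From here on, assume (E1)–(E4).

**Step 2: the regression error.** Suppose (R1) holds at $m$, and let

$$\mu_m=\epsilon^2\sum_{j<m}n_j|e_j|^4.$$

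We claim that if $L_m^3+\mu_m\le\lambda_m$, then

$$|\widetilde\theta_m-\theta^\circ|^2+|\omega_m-\omega^\circ|^2\le C\,\frac{L_m^3+\mu_m}{\lambda_m}.\tag{12}$$

In episode $j$, put $o(t+1)=x(t+1)-D(G_j)x(t)$. Let $V_j$, $\phi_j$ and $O_j$ be the sums over the episode of $x(t)x(t)'$, $o(t+1)x(t)'$ and $o(t+1)o(t+1)'$. By (E2) and Definition 1,

$$cn_jI\preceq V_j\preceq Cn_jI,\qquad|\phi_j|+|O_j-n_j\Sigma(G_j)|\le CL_j\sqrt{n_j}.$$

Let $\psi(G)=D(G)-\theta^\circ(G)$. By (4), $|\psi(G_j)|\le C\epsilon|e_j|^2$. This follows from Taylor's formula when $e_j$ is small, and from boundedness otherwise.

Up to an additive constant, the least squares criterion at $\theta^\circ+\vartheta$ equals

$$\sum_{j<m}\Big|\big(\vartheta(G_j)-\psi(G_j)-\phi_jV_j^{-1}\big)V_j^{1/2}\Big|^2.\tag{13}$$

An orthogonal projection does not increase the norm, so

$$\sum_{j<m}n_j\big|(\widetilde\theta_m-\theta^\circ)(G_j)\big|^2\le C\sum_{j<m}\big(n_j|\psi(G_j)|^2+L_j^2\big)\le C(\mu_m+L_m^3).$$

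By (9), this proves the part of (12) that concerns $\widetilde\theta_m$.

Next, the matrices $d_j=D(G_j)-\widetilde\theta_m(G_j)$ are bounded, and $\sum_jn_j|d_j|^2\le C(L_m^3+\mu_m)$. The average of $\zeta\zeta'$ over episode $j$ is

$$R_j=n_j^{-1}\big(O_j+\phi_jd_j'+d_j\phi_j'+d_jV_jd_j'\big).$$

Thus $|R_j-\Sigma(G_j)|\le C(L_jn_j^{-1/2}+|d_j|)$, and

$$\sum_{j<m}n_j|R_j-\Sigma(G_j)|^2\le C(L_m^3+\mu_m).$$

For $\pi_{\rm C}$, the model $\omega_m$ is the affine fit to the $R_j$ with weights $n_j$. By (4), $|\Sigma(G_j)-\omega^\circ(G_j)|\le C\epsilon^2|e_j|^2$. The projection argument applies again.

For $\pi_{\rm B}$, the model $\omega_m$ is the weighted mean of the $R_j$. Jensen's inequality and (4) give

$$|\omega_m-\omega^\circ|^2\le\frac{C(L_m^3+\mu_m)}{t_m}+\frac{C\epsilon^4}{t_m}\sum_{j<m}n_j|e_j|^2.$$

We have $\lambda_m\le\sum_jn_j|e_j|^2$ and $(\sum_jn_j|e_j|^2)^2\le t_m\sum_jn_j|e_j|^4$. So the last term is at most $C\mu_m/\lambda_m$. With (9), this proves (12).

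**Step 3: induction.** We show that every $m\ge m_0$ with $\epsilon L_m^{K_1+4}\le1$ is regular, has $G_m\in\mathcal G$, and satisfies

$$\lambda_m\ge t_m^{1/2}L_m^{-K_1},\tag{14}$$

$$|\widetilde\theta_m-\theta^\circ|^2+|e_m|^2\le C_2L_m^3/\lambda_m.\tag{15}$$

Assume this for $m_0\le j<m$, and write $L=L_m$. For these $j$,

$$|e_j|^2\le C_2t_j^{-1/2}L^{K_1+3}.\tag{16}$$

Suppose (14) fails at $m$. Since $\lambda_m\ge cN$, we get $t_m\ge cN^2L^{2K_1}$. Hence

$$\beta^{m-\tau_m}\ge\tfrac12t_mL^{-K_1}\ge C_1N.\tag{17}$$

The window of $m$ therefore lies after the warm-up, and (E4) applies to it. For a successful episode $j$ in the window, (8) and (10) give

$$\frac{\det S_{j+1}}{\det S_j}=1+\frac{n_jt_j}{t_{j+1}}(g_j-\bar g_j)'S_j^{-1}(g_j-\bar g_j)\ge\frac{ct_j}{\lambda_j^2}\ge cL^{K_1}.$$

The last step uses (17) and $\lambda_j\le\lambda_m<t_m^{1/2}L^{-K_1}$. So the determinant grows over the window by a factor of at least $(cL^{K_1})^{4k}$.

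On the other hand, (16) and $N\le Ct_m^{1/2}$ give

$$\operatorname{tr}S_m\le\sum_{j<m}n_j|e_j|^2\le Ct_m^{1/2}L^{K_1+3}.$$

By (14) at the start of the window, $\lambda_{m-\tau_m}\ge ct_m^{1/2}L^{-3K_1/2}$. Since $K_1\ge6$, the growth factor is at most $(CL^{3K_1})^k$. This is a contradiction for large $L$, which proves (14).

Next, (16) and the two assumptions on $\epsilon$ give

$$\mu_m\le C\epsilon^2N+CC_2^2\epsilon^2L^{2K_1+7}\le L^3.$$

Also, $\lambda_m\ge L^{K_1}$ by (14). So (12) applies, and its right side is at most $2CL^3/\lambda_m\le2CL^{-3}$. Since $(\theta^\circ,\omega^\circ)\in\frac14\mathcal N$, episode $m$ is regular.

By (E3), $(\widehat\theta_m,\omega_m)\in\mathcal N$, and so $G_m\in\mathcal G$. The Lipschitz continuity of $\Psi$, together with (12) and (E3), gives (15) with a constant that does not depend on $C_2$. We take $C_2$ to be this constant, which closes the induction.

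**Step 4: the regret.** Let $t_m\le n<t_{m+1}$. Then $L_m\le C\ell_n$. For large $K$, the condition $\epsilon\ell_n^K\le1$ therefore places $m$ in the range of Step 3.

Let $\bar n_j$ be the number of times in episode $j$ that precede $n$. By (E2),

$$\mathcal R_n=\sum_{j\le m}\bar n_j\big(J(G_j)-J(G^\star)\big)+O(L_m\sqrt n).\tag{18}$$

The warm-up contributes $O(N)$. Lemma 1(b) gives $|\nabla J(G^\circ)|\le C\Delta_\epsilon^{1/2}$. Hence, for $j\ge m_0$,

$$|J(G_j)-J(G^\circ)|\le C\Delta_\epsilon^{1/2}|e_j|+C|e_j|^2\le\tfrac12\Delta_\epsilon+C|e_j|^2.$$

By (14) and (15), $\sum_{m_0\le j\le m}n_j|e_j|^2\le C\sqrt nL_m^{K_1+3}$. This proves both regret bounds. The bound on the learning error follows from (14) and (15) as well. ∎

## Appendix C. Proof of Theorem 2

Here $S_m=\lambda_m$. The gain does not depend on $\omega_m$, so we may replace $\omega_m$ and $\omega^\circ$ by $\omega_0$. Assume (E1)–(E4), and define

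$$e_m^{(1)}=\frac1{t_m}\sum_{j<m}n_j|e_j|,\qquad e_m^{(2)}=\frac1{t_mS_m}\sum_{i<j<m}n_in_j(g_i-g_j)^2\max(|e_i|,|e_j|).$$

Both are weighted averages, since $\sum_{i<j<m}n_in_j(g_i-g_j)^2=t_mS_m$. Put $q_m=t_m^{-1/4}L_m^{K_1}$. We prove by induction that every $m\ge m_0$ is regular, has $G_m\in\mathcal G$, and satisfies (14) and

$$|\widetilde\theta_m-\theta^\circ|+|e_m|\le Cq_m+C\epsilon\big(e_m^{(1)}+e_m^{(2)}\big).\tag{19}$$

If (14) failed at $m$, then (17) would hold, and the window would contain a successful episode $j$. By (8),

$$S_m\ge ct_j/S_j\ge ct_mL_m^{-K_1}/S_m.$$

This contradicts the failure of (14).

By (13), $\widetilde\theta_m-\theta^\circ$ is the sum of two least squares lines with weights $V_j\asymp n_j$. The first is fitted to the values $\phi_j/V_j$. As in Step 2, its norm is at most $CL_m^{3/2}S_m^{-1/2}\le Cq_m$.

The second line is fitted to the values $\psi(g_j)$. Its slope is

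$$\frac{\sum_{i<j}V_iV_j(g_i-g_j)\big(\psi(g_i)-\psi(g_j)\big)}{\sum_{i<j}V_iV_j(g_i-g_j)^2}.$$

The convex hull of $\mathcal G$ and the warm-up gains is a compact interval of nominally stabilizing gains. On it, $|\partial_g\psi(g)|\le C\epsilon|g-g^\circ|$ by (4). So the slope is at most $C\epsilon e_m^{(2)}$ in absolute value. The line passes through the weighted centroid, whose height is at most $C\epsilon e_m^{(1)}$ in absolute value.

This bounds $|\widetilde\theta_m-\theta^\circ|$ as in (19). Both averages are bounded and $q_m\leq1/L_m$ for large $K$, so episode $m$ is regular if $\epsilon_0$ is small. Event (E3) and the Lipschitz continuity of $\Psi$ complete the induction.

*Convergence.* Fix $i_0$. In both averages, the terms that involve an index below $i_0$ have total weight at most $Ct_{i_0}/S_m$, which tends to zero. So (19) gives

$$\limsup_m|e_m|\le2C\epsilon\limsup_m|e_m|.$$

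For small $\epsilon_0$, it follows that $e_m\to0$. Then (19) gives $\widetilde\theta_m\to\theta^\circ$, and (18) gives $\mathcal R_n/n\to\Delta_\epsilon$.

*Finite time.* By (19), $|e_j|\le C_3(\epsilon+q_j)$ for $j\ge m_0$. Call $j$ *large* if it is a warm-up episode or if $|e_j|>2C_3\epsilon$. A large $j\ge m_0$ satisfies $|e_j|\le2C_3q_j$.

In $e_m^{(2)}$, assign each pair to its index $j$ with the larger error, and use $(g_i-g_j)^2\le4|e_j|^2$ when that index is large. This gives

$$e_m^{(2)}\le2C_3\epsilon+\frac4{S_m}\sum_{j<m,\ j\text{ large}}n_j|e_j|^3\le C\Big(\epsilon+\frac N{S_m}+t_m^{-1/4}L_m^{4K_1}\Big).$$

The same bound holds for $e_m^{(1)}$, because $S_m\le Ct_m$. Insert both bounds in (19), and use $(N/S_m)^2\le CN/S_m$ and (14). We obtain

$$|e_m|^2\le C\epsilon^4+C(1+\epsilon^2N)t_m^{-1/2}L_m^{8K_1}.$$

Since $J(G_m)-J(G^\star)\le C(\epsilon^4+|e_m|^2)$, equation (18) completes the proof. ∎

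## Appendix D. Proof of Theorem 4

In (i) and (ii), the closed loop is

$$x(t+1)=dx(t)+\varphi x(t-1)+\xi(t+1),\qquad d=a+bg,$$

with $\varphi=\epsilon g$ and $\varphi=\epsilon$ respectively. The Yule–Walker equations give

$$D=\frac d{1-\varphi},\qquad\Sigma=\frac1{1-\varphi^2},\qquad J=\frac{(Q_x+Q_ug^2)\Sigma}{1-D^2}.$$

**(i)** Here $\Sigma_2(0,g)=g^2$, so $h=2P_0G_0$. Also $\Lambda=2(Q_u+b^2P_0)/(1-D_0^2)$. Since $ab\ne0$, we have $G_0\ne0$, and (7) gives the claim.

**(ii)** Here $D$ is affine and $\Sigma$ is constant. So $\theta^\circ=[a,b]/(1-\epsilon)$, $G^\circ=G^\star$, and $\psi\equiv0$. The last term of (19) is then absent, and (18) gives the bound for $\pi_{\rm B}$.

For the other claims, note that

$$\partial_g\log J=\frac{2Q_ug}{Q_x+Q_ug^2}+\frac{2bD}{(1-\epsilon)(1-D^2)}.\tag{20}$$

At $G_0$, the nominal optimality condition reduces (20) to

$$2bD_0\Big[\frac1{(1-\epsilon)^2-D_0^2}-\frac1{1-D_0^2}\Big].$$

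This is at least $c\epsilon$ in absolute value. By Lemma 1(b), $J(G_0)-J(G^\star)\ge c\epsilon^2$.

Now let $\theta_g=[D(g)-bg,\ b]$. This parameter is within $C\epsilon$ of $\theta_0$ and is $C\epsilon$-Lipschitz in $g$. So $g\mapsto\Psi(\theta_g,\omega_0)$ has a fixed point $G^\dagger=G_0+O(\epsilon)$. Its optimality condition says that (20) vanishes when the explicit factor $1-\epsilon$ is removed. Hence, at $G^\dagger$,

$$\partial_g\log J=\frac{2\epsilon bD}{(1-\epsilon)(1-D^2)},$$

and Lemma 1(b) gives $|G^\dagger-G^\star|\ge c\epsilon$.

For $\pi_{\rm P}$, apply Lemma 2 with $(w(t+1),\nu(t))$ as the noise. The analogue of (E2) holds with probability at least $1-\delta$. The fit in episode $m$ is equivalent to a regression on $(x(t),\nu(t))$, with coefficients $A+BG_m$ and $t_m^{-1/4}B$.

Since $\nu(t)$ is independent of $y(t)$, the stationary coefficients are $D(G_m)+O(t_m^{-1/2})$ and $t_m^{-1/4}b$. The sampling errors are $O(L_mt_m^{-1/2})$. So the fitted $[A,B]$ is within $CL_mt_m^{-1/4}$ of $\theta_{G_m}$. By induction, $G_{m+1}\in\mathcal G$ and

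$$|G_{m+1}-G^\dagger|\le C\epsilon|G_m-G^\dagger|+CL_mt_m^{-1/4}.$$

If $C\epsilon_0\le1/\beta$, this yields $|G_m-G^\dagger|\le C(N/t_m+L_mt_m^{-1/4})$.

For $m>m_0$, Lemma 1(b) gives

$$J(G_m)-J(G^\star)\ge c\epsilon^2-C|G_m-G^\dagger|^2.$$

The perturbation only increases the stationary cost of an episode. Summing as in (18) gives $\mathcal R_n(\pi_{\rm P})\ge c\epsilon^2n-\mathcal U_n$.

**(iii)** Write $G=[g_1,g_2]$ and $d=a+bg_1$. In stationarity, $\Gamma=\operatorname{diag}(\gamma,1)$ and $\mathbb E[x_2(t-1)x_1(t)]=bg_2$. Therefore

$$\gamma=\frac{1+b^2g_2^2+2\epsilon dbg_2+\epsilon^2}{1-d^2},\qquad D(G)=\begin{bmatrix}d+\epsilon bg_2/\gamma&bg_2\\0&0\end{bmatrix},\qquad J=(1+g_1^2)\gamma+1+g_2^2.$$

Suppose $G$ is the Riccati gain of a model with $A+BG=D(G)$. By (3) for that model, $G$ is a multiple of the first row of $D(G)$. This implies

$$g_2\big(a+\epsilon bg_2/\gamma\big)=0.$$

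The terms $bg_2x_2(t-1)$ and $\xi_1(t)$ are uncorrelated with each other and with the rest of $x_1(t)$. Hence $\gamma\ge1+b^2g_2^2\ge2|bg_2|$, and so $g_2=0$ whenever $\epsilon<2|a|$.

At $G^\star$, on the other hand, the equation $\partial J/\partial g_2=0$ reads

$$g_2\big(1-d^2+b^2(1+g_1^2)\big)=-\epsilon db(1+g_1^2).$$

As $\epsilon\to0$, the value of $d$ at $G^\star$ tends to its nominal value, which is nonzero because $D_0\ne0$. Thus $|g_2^\star|\ge c\epsilon$, and Lemma 1(b) finishes the proof. ∎
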